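\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bW}{\boldsymbol{\mathcal W}}
\newcommand{\bX}{\boldsymbol{\mathcal X}}
\newcommand{\bG}{\boldsymbol{\mathcal G}}
\newcommand{\bH}{\boldsymbol{\mathcal H}}
\newcommand{\bV}{\boldsymbol{\mathcal V}}
\newcommand{\bZ}{\boldsymbol{\mathcal Z}}
\newcommand{\bE}{\boldsymbol{\mathcal E}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large\bf The Limits of Convex Relaxation for Tensor Rank}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
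\end{center}

\begin{abstract}
\noindent We ask how closely a tractable convex function can follow the convex envelope, on the Euclidean ball, of the average rank of the matricizations of a $p\times\cdots\times p$ tensor. The tensor trace norm misses the envelope by a factor $p$. We prove that the relaxation of Romera-Paredes and Pontil misses it by a factor of order exactly $\sqrt p$, and of order $1+\sqrt{p\delta}$ within distance $\delta$ of the sphere. We then show, without any complexity assumption, that every relaxation given by a semidefinite program of size $s$ loses a factor of order at least $(p\delta)^{1/3}/\log^3(sp)$ in the same region. Thus a tight semidefinite relaxation of moderate size exists only within distance about $1/p$ of the sphere. When the ranks are raised to a power $\theta$, such a relaxation exists on the whole ball if and only if $\theta\le1/2$. In both cases, relaxing each mode separately is tight all the way to the threshold.
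\end{abstract}

\section{Introduction}

The trace norm is the convex envelope of the rank of a matrix on the spectral unit ball \cite{Fazel}. Convex methods for tensor completion imitate this fact by averaging the trace norms of the matricizations \cite{Gandy,Liu,Signoretto}. Romera-Paredes and Pontil \cite{RPP} showed that this average is not the convex envelope of the average rank $R$. They moved to the Euclidean ball, which is the same for all matricizations, and averaged the envelopes of the individual ranks there. Their regularizer $\Omega$ dominates the trace norm and equals $R$ on the sphere. They describe the true envelope as challenging to compute, and two questions remain. How far is $\Omega$ from it? Could some other tractable convex function be tight?

We answer both. Consider tensors of a fixed order $N\ge3$ and side $p$, and measure a relaxation by the largest ratio between the envelope and the relaxation. Let $\delta$ bound the distance from the sphere, in the sense that $1-\delta\le\|\bW\|_2^2\le1$. Our results are as follows, up to constant factors.

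\begin{center}
\begin{tabular}{lcc}
Relaxation & Whole ball & Within $\delta$ of the sphere\\ \hline
Tensor trace norm & $p$ & $p$\\
The regularizer $\Omega$ of \cite{RPP} & $\sqrt p$ & $1+\sqrt{p\delta}$\\
Any semidefinite program of size $s$ & $\ge p^{1/3}/\log^3(sp)$ & $\ge(p\delta)^{1/3}/\log^3(sp)$
\end{tabular}
\end{center}

The last line assumes no symmetry and no bound on the coefficients of the program. It covers combinations of trace norms of arbitrary unfoldings, sum-of-squares relaxations, and any other semidefinite construction. It follows that $\delta\approx1/p$ is a threshold: below it $\Omega$ is tight up to a constant, and polynomially above it every semidefinite relaxation of moderate size is polynomially loose. A second threshold appears when each rank is raised to a power $\theta$. The construction of \cite{RPP} is tight on the whole ball for $\theta\le1/2$, and no semidefinite program of moderate size is tight for $\theta>1/2$. We do not determine the best exponent beyond the thresholds. For $R$ on the whole ball, our bounds place it between $1/3$ and $1/2$.

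Earlier negative results concern particular relaxations or rest on hardness conjectures. Mu et al.\ \cite{Mu} showed that the tensor trace norm needs far more measurements than there are parameters. Limits of the sum-of-squares hierarchy on random tensors were proved in \cite{BM,BGL,HSS}. The tensor nuclear norm is NP-hard to compute \cite{FL} and conditionally hard to approximate \cite{THZ}. Superpolynomial lower bounds against all semidefinite programs for explicit problems began with Lee, Raghavendra and Steurer \cite{LRS}. They now include separable states \cite{GHR}, and exponential bounds for matchings \cite{OpenAI} and constraint satisfaction \cite{KL,BI}. Our lower bound uses the strategy of \cite{LRS}, which is to replace a semidefinite factorization by squares of low degree. We do not claim that strategy as new, but we prove in full the version that we need.

Section \ref{sec:pre} defines the envelope and identifies it near the origin for third order tensors. Section \ref{sec:upper} determines how tight $\Omega$ is. Section \ref{sec:lower} treats arbitrary semidefinite relaxations and derives the two thresholds. Section \ref{sec:conc} discusses what remains open.

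\section{Preliminaries}
\label{sec:pre}

Fix $N\ge3$ and $\theta\in(0,1]$. The letters $c$ and $C$ denote positive constants which depend only on $N$ and $\theta$ and may change from line to line. We write $f\asymp g$ when $cg\le f\le Cg$. Unless stated otherwise, tensors are real, of order $N$ and of side $p\ge2$. Our upper bounds extend to other formats by padding with zeros.

The mode-$n$ matricization of $\bW$ is $W_{(n)}$, and $\sigma(W_{(n)})\in\R^p$ lists its singular values in nonincreasing order. Vectors are continued by zeros when an index exceeds their length. We write $\|\cdot\|_2$ for the Euclidean (Frobenius) norm, $\mathcal B$ for its unit ball, and $\|\bW\|_{\rm tr}=\frac1N\sum_n\|\sigma(W_{(n)})\|_1$ for the tensor trace norm. The radius $\alpha$ used in \cite{RPP} is normalized to one.

The penalties that we relax are
$$
R_\theta(\bW)=\frac1N\sum_{n=1}^N\rank(W_{(n)})^\theta ,
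$$
so that $R=R_1$. Let $\Gamma_\theta$ be the convex envelope of $R_\theta$ on $\mathcal B$. Since $R_\theta$ is lower semicontinuous and $\mathcal B$ is compact,
\begin{equation}
\Gamma_\theta(\bW)=\min\{\E R_\theta(\bX):\ \bX\in\mathcal B,\ \E\bX=\bW\},
\label{eq:env}
\end{equation}
where $\bX$ ranges over random tensors with finitely many values. In particular $\Gamma_\theta=R_\theta$ on the sphere. Let $\omega_\theta$ be the convex envelope of $\card(\cdot)^\theta$ on the unit ball of $\R^p$, which satisfies the analogue of \eqref{eq:env}. The \emph{modewise relaxation} is
$$
\Omega_\theta(\bW)=\frac1N\sum_{n=1}^N\omega_\theta\big(\sigma(W_{(n)})\big).
$$
It is convex, because $\omega_\theta$ is convex and invariant under signed permutations \cite{Lewis}. Hence $\|\bW\|_2\le\Omega_\theta(\bW)\le\Gamma_\theta(\bW)$. The regularizer of \cite{RPP} is $\Omega=\Omega_1$.

A \emph{relaxation} of $R_\theta$ is a convex function $\Phi:\mathcal B\to\R$ with $\Phi\le R_\theta$. For $\delta\in(0,1]$ we set
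$$
\gap_\delta(\Phi)=\inf\big\{t>0:\ \Gamma_\theta(\bW)\le t\,\Phi(\bW)\ \text{ whenever }1-\delta\le\|\bW\|_2^2\le1\big\}.
$$
The value $\delta=1$ corresponds to the whole ball. For example, as a relaxation of $R_1$ the trace norm has $\gap_\delta=p$ for every $\delta$. Indeed $\Gamma_1(\bW)\le p\|\bW\|_2\le p\|\bW\|_{\rm tr}$, while a unit diagonal tensor with $p$ nonzero entries has $\Gamma_1=p$ and can have trace norm arbitrarily close to one.

A convex set has a \emph{lift of size} $s$ if it is an affine image of an affine section of the cone of $s\times s$ positive semidefinite matrices. A relaxation has \emph{size} $s$ if its epigraph has such a lift. The modewise relaxation has size at most $Cp^N$, which is proportional to the number of entries. To see this, use the variational formula for the spectral $k$-support norm \cite{MPS}, whose unit ball is the convex hull of the unit matrices of rank at most $k$. It shows that $\omega_\theta(\sigma(Z))$ is the minimum of $\sum_{k=1}^p\mu_kk^\theta$ subject to $\sum_kZ_k=Z$, $\sum_k\mu_k\le1$ and
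$$
\begin{pmatrix}P_k&Z_k\\ Z_k^\top&Q_k\end{pmatrix}\succeq0,\qquad P_k\preceq\mu_kI,\qquad \Tr P_k\le k\mu_k,\qquad \Tr Q_k\le\mu_k .
$$

In \eqref{eq:env} it is enough to stay in the ball on average.

\begin{lemma}
\label{lem:scale}
If $\E\bX=\bW$ and $\E\|\bX\|_2\le1$, then $\Gamma_\theta(\bW)\le\E\big[\|\bX\|_2R_\theta(\bX)\big]$. The same holds for $\omega_\theta$ and $\card^\theta$.
\end{lemma}
\begin{proof}
Replace each nonzero value $\bX$ by $\bX/\|\bX\|_2$, multiply its probability by $\|\bX\|_2$, and put the remaining probability on zero.
\end{proof}

The nuclear norm $\|\cdot\|_*$ is the norm whose unit ball is the convex hull of the unit rank one tensors. Its dual is the spectral norm $\|\cdot\|_{\rm sp}$. If a third order tensor $\bX$ has ranks $r$ and $r'$ in two of its modes, then
\begin{equation}
\|\bX\|_*\le\sqrt{rr'}\,\|\bX\|_2 .
\label{eq:nuc}
\end{equation}
This known bound (see \cite{FL}) follows by expanding those two modes in orthonormal bases, which writes $\bX$ as a sum of $rr'$ orthogonal rank one tensors. The nuclear norm is not a lower bound for the rank on the spectral ball \cite{LC}, but on the Euclidean ball it describes the envelope exactly near the origin.

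\begin{proposition}
Let $N=3$. If $\|\bW\|_*\le1$, then $\Gamma_1(\bW)=\|\bW\|_*$. Consequently $\Gamma_1$ is NP-hard to compute.
\end{proposition}
\begin{proof}
Applying \eqref{eq:nuc} to the two smallest ranks gives $\|\cdot\|_*\le R_1$ on $\mathcal B$, hence $\|\cdot\|_*\le\Gamma_1$. An optimal nuclear decomposition of $\bW$, completed by the value zero, gives the reverse inequality in \eqref{eq:env}. The nuclear norm of real third order tensors is homogeneous and NP-hard to compute \cite{FL}.
\end{proof}

\section{Tightness of the Modewise Relaxation}
\label{sec:upper}

The function $\Omega_\theta$ decomposes each matricization in its own way, whereas $\Gamma_\theta$ needs one decomposition that serves all modes. To build it, we first extract from $\omega_\theta$ two bounds on the singular values. The second improves as the sphere is approached, and is a stable form of Lemma 1 of \cite{RPP}. Throughout this section $\beta=\min\{\theta,1/2\}$.

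\begin{lemma}
\label{lem:tail}
Let $\sigma_1\ge\cdots\ge\sigma_p\ge0$, let $\|\sigma\|_2^2=1-\delta$ with $\delta\ge0$, and let $\kappa>0$ satisfy $\kappa\ge\omega_\theta(\sigma)$. Then, for every integer $k$ with $k^\theta\ge3\kappa$,
$$
\sum_{i\ge1}i^{\beta-1/2}\sigma_i\le C\kappa,\qquad\quad\sum_{i\ge1}i^{(\theta-1)/2}\sigma_{k+i}\le C\sqrt{\kappa\delta}.
$$
\end{lemma}
\begin{proof}
For $0<\gamma\le1/2$ let $\|x\|_{(\gamma)}=\sum_ii^{\gamma-1/2}|x|^\downarrow_i$, where $|x|^\downarrow$ is the nonincreasing rearrangement of the absolute values. This is a norm, since the weights are nonincreasing. By the Cauchy--Schwarz inequality,
$$
\|x\|_{(\gamma)}\le(2\gamma)^{-1/2}\card(x)^\gamma\|x\|_2 .
$$
Choose a random vector $\xi$ in the unit ball with $\E\xi=\sigma$ and $\E\card(\xi)^\theta\le\kappa$. Then $\|\sigma\|_{(\beta)}\le C\,\E\card(\xi)^\beta\le C\kappa$, which is the first claim.

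Next, $\E\|\xi-\sigma\|_2^2\le\delta$. By Markov's inequality, some value $x$ of $\xi$ satisfies both $\card(x)^\theta\le3\kappa$ and $\|x-\sigma\|_2^2\le3\delta$. Therefore
$$
\|\sigma-x\|_{(\theta/2)}\le C\,\E\big[\card(\xi-x)^{\theta/2}\|\xi-x\|_2\big]\le C\sqrt{4\kappa}\sqrt{4\delta}.
$$
Since $x$ has at most $k$ nonzero components, $\sigma_{k+i}\le|\sigma-x|^\downarrow_i$. This gives the second claim.
\end{proof}

The next lemma supplies the tensors on which the modewise relaxation is weakest. We write $\bE=e_1\otimes\cdots\otimes e_1$.

\begin{lemma}
\label{lem:example}
For every $\delta\in(0,1/2]$ there is a tensor $\bW$ with $\|\bW\|_2^2=1-\delta$, $\Omega_\theta(\bW)\le2$ and $\Gamma_\theta(\bW)\ge c\,p^{\theta-1/2}\sqrt\delta$.
\end{lemma}
\begin{proof}
Normalizing a random sign tensor gives a third order tensor $\bG$ of side $p-1$ with $\|\bG\|_2=1$ and $\|\bG\|_{\rm sp}\le C/p$ \cite{TS}. Place it on the block of indices $\{2,\dots,p\}^3\times\{1\}^{N-3}$ and let
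$$
\bW=b\,\bE+\sqrt{\delta/p}\;\bG,\qquad b^2=1-\delta-\delta/p .
$$
The modes $n>3$ have rank one. For $n\le3$, the singular values of $W_{(n)}$ are $b$ and at most $p-1$ others, whose sum $t$ is at most $\sqrt\delta$. Up to ordering, this vector is a convex combination of the vectors $be_1+te_i$, $i\ge2$, which lie in the unit ball. Hence $\Omega_\theta(\bW)\le2$.

If $\bX\in\mathcal B$ has largest rank $k$, then \eqref{eq:nuc}, applied to its restriction to the block, gives
$$
\lb\bG,\bX\rb\le Ck/p\le C(k/p)^\theta\le Cp^{-\theta}R_\theta(\bX).
$$
By \eqref{eq:env}, $\Gamma_\theta(\bW)\ge cp^\theta\lb\bG,\bW\rb=cp^{\theta}\sqrt{\delta/p}$.
\end{proof}

These two lemmas determine the order of the gap.

\begin{theorem}
\label{thm:upper}
The modewise relaxation satisfies
\begin{enumerate}
\item[(a)] $\gap_1(\Omega_\theta)\asymp\max\{1,p^{\theta-1/2}\}$ for every $\theta\in(0,1]$;
\item[(b)] $\gap_\delta(\Omega_1)\asymp1+\sqrt{p\delta}$ for every $\delta\in(0,1]$.
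\end{enumerate}
More precisely, for every $\bW\in\mathcal B$,
\begin{equation}
\Omega_1(\bW)\le\Gamma_1(\bW)\le C\,\Omega_1(\bW)+C\sqrt{p\,(1-\|\bW\|_2^2)\,\Omega_1(\bW)} .
\label{eq:point}
\end{equation}
\end{theorem}
\begin{proof}
The lower bounds follow from Lemma \ref{lem:example} and $\Omega_\theta\le\Gamma_\theta$. For the upper bounds, take $\bW\ne0$ and put $\kappa=N\Omega_\theta(\bW)$, $\eta=1-\|\bW\|_2^2$ and $\sigma^n=\sigma(W_{(n)})$. Then $\omega_\theta(\sigma^n)\le\kappa$ for every $n$.

Let $\Pi_k$ project each mode onto its $k$ leading left singular vectors, as in the higher order singular value decomposition \cite{DDV}, with $\Pi_k$ the identity for $k\ge p$. Define
$$
\bW_0=\Pi_1\bW,\qquad\bW_j=(\Pi_{2^j}-\Pi_{2^{j-1}})\bW\quad(1\le j\le\lceil\log_2p\rceil),\qquad w_j=\|\bW_j\|_2 .
$$
These tensors are orthogonal and sum to $\bW$. Every linear combination of $\bW_0,\dots,\bW_j$ has all its ranks at most $2^j$. In the singular bases, each nonzero entry of $\bW_j$ has an index in $(2^{j-1},2^j]$. Hence $w_0\le\sigma^1_1$ and $w_j\le2^{(j-1)/2}\sum_n\sigma^n_{2^{j-1}}$ for $j\ge1$.

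A nonincreasing sequence $x_i\ge0$ satisfies $\sum_{j\ge0}2^{(\gamma+1/2)j}x_{2^j}\le2\sum_ii^{\gamma-1/2}x_i$ for $\gamma\le1/2$. Also $\sigma^n_{2^{j-1}}\le\sigma^n_{2^h+2^{j-2}}$ when $j\ge h+2$. So Lemma \ref{lem:tail} provides a constant $C_1\ge3$ such that
\begin{equation}
\sum_{j\ge0}2^{\beta j}w_j\le C_1\kappa,\qquad\quad A_h:=\sum_{j\ge h+2}2^{\theta j/2}w_j\le C_1\sqrt{\kappa\eta}
\label{eq:shell}
\end{equation}
for every integer $h\ge0$ with $2^{\theta h}\ge3\kappa$. As $2^j\le2p$, the first bound implies
\begin{equation}
\sum_{j\ge0}2^{\theta j}w_j\le Cp^{\theta-\beta}\kappa .
\label{eq:cost}
\end{equation}

Suppose first that $\kappa\le1/C_1$. Then $\sum_jw_j\le1$, so $\bW$ is a convex combination of zero and the tensors $\bW_j/w_j$, with weights $w_j$. By \eqref{eq:cost}, $\Gamma_\theta(\bW)\le Cp^{\theta-\beta}\kappa$. Here $\|\bW\|_2\le\kappa\le1/3$, so $\kappa\le\eta$, and \eqref{eq:point} follows as well.

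Now suppose that $\kappa>1/C_1$. Let $h\ge0$ be the least integer with $2^{\theta h}\ge C_1^2\kappa$, so that $2^{\theta h}\le C\kappa$. Put $\bH=\Pi_{2^{h+1}}\bW$. If $A_h=0$, then $\bW=\bH$ and $\Gamma_\theta(\bW)\le C\kappa$. Otherwise $\eta>0$, and for $j\ge h+2$ with $w_j>0$ we define
$$
\pi_j=\frac{A_h}{\eta}\,2^{-\theta j/2}w_j .
$$
By \eqref{eq:shell},
$$
\sum_j2^{\theta j}\pi_j=\frac{A_h^2}{\eta}\le C_1^2\kappa\le2^{\theta h},\qquad\quad\sum_j\frac{w_j^2}{\pi_j}=\eta .
$$
In particular $\sum_j\pi_j\le1$. Let $\bX=\bH+\bW_j/\pi_j$ with probability $\pi_j$, and $\bX=\bH$ with the remaining probability. (This is a single term estimator in the sense of \cite{RG}.) We have $\E\bX=\bW$, and orthogonality gives $\E\|\bX\|_2^2=\|\bH\|_2^2+\eta\le1$. Lemma \ref{lem:scale} now yields
$$
\Gamma_\theta(\bW)\le2^{\theta(h+1)}+\sum_{j\ge h+2}2^{\theta j}(\pi_j+w_j)\le C\kappa+\sum_{j\ge h+2}2^{\theta j}w_j .
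$$
Together with \eqref{eq:cost} this proves (a). For $\theta=1$ the last sum is at most $\sqrt{2p}\,A_h\le C\sqrt{p\kappa\eta}$, which proves \eqref{eq:point}.

Finally, (b) follows from (a) when $\delta\ge1/2$. When $\delta<1/2$ it follows from \eqref{eq:point}, because then $\Omega_1(\bW)\ge\|\bW\|_2\ge1/\sqrt2$.
\end{proof}

The theorem also identifies a penalty for which the tensor trace norm is tight, namely the average square root of the ranks.

\begin{corollary}
If $\|\bW\|_2\le1/2$, then $\|\bW\|_{\rm tr}\le\Gamma_{1/2}(\bW)\le C\|\bW\|_{\rm tr}$.
\end{corollary}
\begin{proof}
The first inequality holds because $\|\cdot\|_{\rm tr}\le R_{1/2}$ on $\mathcal B$. For the second, it suffices by Theorem \ref{thm:upper}(a) to show that $\omega_{1/2}(\sigma)\le2t$ when $\sigma\ge0$, $\|\sigma\|_2\le1/2$ and $t=\|\sigma\|_1$. If $t\le1$, then $\sigma$ is a convex combination of zero and coordinate vectors, and $\omega_{1/2}(\sigma)\le t$. If $t>1$, let $\xi$ be the average of $k=\lceil2t^2\rceil$ independent vectors, each equal to $te_i$ with probability $\sigma_i/t$. Then $\E\xi=\sigma$ and $\E\|\xi\|_2^2\le1/4+t^2/k\le1$. Lemma \ref{lem:scale} gives $\omega_{1/2}(\sigma)\le\sqrt k\le2t$.
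\end{proof}

\section{Arbitrary Semidefinite Relaxations}
\label{sec:lower}

We now show that the loss of tightness is not caused by treating the modes separately. We test a relaxation against a tensor $\bG$ of independent uniform signs in the unbalanced format $a\times q\times q$, where $a\le q$. Write $M=aq^2$ and assume $M\ge3$. A small semidefinite program behaves as if some unit rank one tensor had correlation about $M^{1/4}$ with $\bG$. A true mixture of tensors can reach this correlation in two ways: with rank about $\sqrt a$, or with full rank and small probability. We shall choose $a$ so that both are expensive.

\subsection{Correlation with a Random Tensor}

Every function on the cube $\{\pm1\}^M$ has an expansion $F(g)=\sum_S\widehat F_S\,g^S$, where $g^S=\prod_{i\in S}g_i$. The noise operator is $U_\rho F=\sum_S\rho^{|S|}\widehat F_S\,g^S$. For scalar or matrix valued $F$ we put $\|F\|_{L_r}=(\E\|F(g)\|_2^r)^{1/r}$. The following lemma is proved in Appendix \ref{app:sq}.

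\begin{lemma}
\label{lem:sq}
Let $\rho=(20000\log M)^{-1/2}$. Let $A$ map $\{\pm1\}^M$ to $s\times s$ positive semidefinite matrices of trace at most $T$. For every integer $L\ge1$ there is a multilinear matrix polynomial $P$ of degree at most $2L$, positive semidefinite on the cube, such that
$$
\|U_\rho A-P\|_{L_2}\le2sT\,3^{-L/2}.
$$
\end{lemma}

We combine it with the moment count used in the low degree analysis of tensor principal components \cite{KWB}.

\begin{lemma}
\label{lem:width}
Let $K$ be a subset of the unit ball of $\R^{a\times q\times q}$ which contains every unit rank one tensor and has a lift of size $s$. Let $h(\bG)=\sup_{\bZ\in K}\lb\bG,\bZ\rb$. Then
$$
\|h\|_{L_2}\ge c\,M^{1/4}/\log(sM).
$$
\end{lemma}
\begin{proof}
Let $\bV=x\otimes y\otimes z$, where $x,y,z$ are independent uniform sign vectors. Every value of $\bV/\sqrt M$ lies in $K$.

\emph{Factorization.} We recall the standard argument of \cite{GPT}. Write $K=\{\Psi(Y):Y\succeq0,\ Y\in\mathcal L\}$ with $\Psi$ and $\mathcal L$ affine. After restricting to the range of a feasible matrix of maximal rank, we may assume that $\mathcal L$ contains a positive definite matrix. By strong duality, for each $\bG$ there is $A(\bG)\succeq0$ with $h(\bG)-\lb\bG,\Psi(Y)\rb=\Tr(A(\bG)Y)$ on $\mathcal L$. Choosing a feasible preimage $B(\bV)$ of $\bV/\sqrt M$, we obtain
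\begin{equation}
h(\bG)-\lb\bG,\bV\rb/\sqrt M=\Tr\big(A(\bG)B(\bV)\big).
\label{eq:fact}
\end{equation}
The left side is at most $2\sqrt M$.

We next rescale the factors (compare \cite{BDP}). Compress all matrices to the span of the ranges of the $B(\bV)$, and let $\Sigma$ maximize the determinant over their convex hull. Optimality gives $\Tr(\Sigma^{-1}B(\bV))\le s$, and \eqref{eq:fact} gives $\Tr(A(\bG)\Sigma)\le2\sqrt M$. Replacing $A$ by $\Sigma^{1/2}A\Sigma^{1/2}$ and $B$ by $\Sigma^{-1/2}B\Sigma^{-1/2}$, we may assume that $\Tr A\le2\sqrt M$ and $\Tr B\le s$.

\emph{Evaluation near $\bV$.} Fix $L\ge1$ and define $\tau\in(0,1)$ by $\tau^2=(2e\sqrt{2LM})^{-1}$. For a function $F$ on the cube, put
$$
F[\bV]=\sum_{|S|\le2L}\tau^{|S|}\,\bV^S\,\widehat F_S .
$$
Each $\bV^S$ is a character $\chi$ of $(x,y,z)$. Let $n_{\chi,k}$ count the sets $S$ of size $k$ with $\bV^S=\chi$. Counting ordered $k$-tuples of entries and applying Khintchine's inequality to each of $x,y,z$, we get
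$$
k!\,n_{\chi,k}\le\E\Big[\chi\,\Big(\sum_ix_i\Big)^k\Big(\sum_iy_i\Big)^k\Big(\sum_iz_i\Big)^k\Big]\le k^{3k/2}M^{k/2}.
$$
Thus $n_{\chi,k}\le(e\sqrt{kM})^k$ and $\sum_{k\le2L}\tau^{2k}n_{\chi,k}\le2$. Distinct characters are orthogonal, so the Cauchy--Schwarz inequality within each character gives
\begin{equation}
\E_{\bV}\|F[\bV]\|_2^2\le2\|F\|_{L_2}^2 .
\label{eq:eval}
\end{equation}

\emph{Positivity.} Apply $U_\rho$ and then $F\mapsto F[\bV]$ to \eqref{eq:fact}, viewed as an identity in $\bG$. The result is
$$
(U_\rho h)[\bV]-\rho\tau\sqrt M=\Tr\big((U_\rho A)[\bV]\,B(\bV)\big).
$$
Let $P$ be given by Lemma \ref{lem:sq}. Since $P$ has degree at most $2L$, the matrix $P[\bV]$ is the expectation of $P$ at independent signs with means $\tau\bV$. It is therefore positive semidefinite, and the right side above is at least $-s\,\|(U_\rho A-P)[\bV]\|_2$. Averaging over $\bV$ and using \eqref{eq:eval} twice, we find
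$$
\rho\tau\sqrt M\le\sqrt2\,\|h\|_{L_2}+4\sqrt2\,s^2\sqrt M\,3^{-L/2}.
$$
The left side equals $cM^{1/4}L^{-1/4}(\log M)^{-1/2}$. For $L=\lceil C\log(sM)\rceil$ the last term is at most half of it, and the claim follows.
\end{proof}

Tensors which really have low rank are less correlated with $\bG$.

\begin{lemma}
\label{lem:net}
With probability at least $1-M^{-2}$, every $\bX\in\R^{a\times q\times q}$ whose second and third ranks are at most $k$ satisfies
$$
\lb\bG,\bX\rb\le C\sqrt{\log M}\,\big(\sqrt{kq}+k\sqrt a\big)\|\bX\|_2 ,
$$
simultaneously for all $k$.
\end{lemma}
\begin{proof}
We may take $1\le k\le q$ and $\|\bX\|_2=1$. Such a tensor is obtained from a unit core of format $a\times k\times k$ and two $q\times k$ matrices of operator norm one. Take $\varepsilon$-nets of the three unit balls, in their respective norms, with $\varepsilon=M^{-1/2}$. This produces at most $(3/\varepsilon)^{ak^2+2qk}$ tensors of norm at most one, and $\bX$ is within $3\varepsilon$ of one of them. The approximation changes $\lb\bG,\bX\rb$ by at most $3$. For each net point, Hoeffding's inequality bounds the probability that its correlation exceeds $t$ by $e^{-t^2/2}$. Take $t=C\sqrt{(ak^2+qk)\log M}$ and sum over the nets and over $k$.
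\end{proof}

\subsection{The Two Thresholds}

Comparing Lemmas \ref{lem:width} and \ref{lem:net} gives the lower bound.

\begin{theorem}
\label{thm:lower}
Let $\theta\in(1/2,1]$ and let $\Phi$ be any relaxation of $R_\theta$ of size $s$. Then
$$
\gap_1(\Phi)\ge\frac{c\,p^{\theta(2\theta-1)/(2\theta+1)}}{\log^3(sp)} .
$$
If $\theta=1$, then for every $\delta\in(0,1]$,
$$
\gap_\delta(\Phi)\ge\frac{c\,(p\delta)^{1/3}}{\log^3(sp)} .
$$
\end{theorem}
\begin{proof}
Every gap is at least one, so we may assume $p\ge3$. Let $q=p-1$, $1\le a\le q$, $\delta\in(0,1]$ and $\ell=\log(sp)$. For a tensor $\bX$, write $\bX'\in\R^{a\times q\times q}$ for its restriction to the block
$$
\{2,\dots,a+1\}\times\{2,\dots,p\}^2\times\{1\}^{N-3},
$$
which does not contain the nonzero entry of $\bE$. Consider the set
$$
K=\big\{\bW'/\sqrt\delta:\ \bW\in\mathcal B,\ \Phi(\bW)\le2,\ \lb\bW,\bE\rb=\sqrt{1-\delta}\big\}.
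$$
It is a linear image of an affine section of the epigraph of $\Phi$, so it has a lift of size $s$. It lies in the unit ball. It contains every unit rank one tensor $\bZ$ on the block, because $\sqrt{1-\delta}\,\bE+\sqrt\delta\,\bZ$ is a unit tensor with ranks at most two.

We have $1\le h\le\sqrt M$, so the exceptional event of Lemma \ref{lem:net} contributes at most a fraction $1/M$ of $\|h\|_{L_2}^2$. By Lemma \ref{lem:width}, there are a sign tensor $\bG$ satisfying the conclusion of Lemma \ref{lem:net} and a tensor $\bW\in\mathcal B$ such that
\begin{equation}
\Phi(\bW)\le2,\qquad\lb\bW,\bE\rb=\sqrt{1-\delta},\qquad\lb\bG,\bW'\rb\ge c\sqrt{\delta p}\;a^{1/4}/\ell .
\label{eq:witness}
\end{equation}
In particular $\|\bW\|_2^2\ge1-\delta$, and $\gap_\delta(\Phi)\ge\Gamma/2$, where $\Gamma=\Gamma_\theta(\bW)$.

To bound $\Gamma$ from below, let $\bX$ attain the minimum in \eqref{eq:env}, and let $k$ be the larger of its second and third ranks. Then $\E k^\theta\le N\Gamma$. Moreover $\|\bX'\|_2\le1$ and
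$$
\E\|\bX'\|_2^2\le1-\E\lb\bX,\bE\rb^2\le\delta .
$$
The exponent conjugate to $2\theta$ is at least two, so H\"older's inequality gives
$$
\E\big[\sqrt k\,\|\bX'\|_2\big]\le(N\Gamma)^{1/(2\theta)}\,\delta^{1-1/(2\theta)} .
$$
Also $\E k\le p^{1-\theta}N\Gamma$. Taking expectations in Lemma \ref{lem:net} and comparing with \eqref{eq:witness}, we obtain
$$
\frac{c\sqrt{\delta p}\;a^{1/4}}{\ell^{3/2}}\le\sqrt p\;\Gamma^{1/(2\theta)}\delta^{1-1/(2\theta)}+\sqrt a\,p^{1-\theta}\,\Gamma .
$$
One of the two terms on the right is at least half of the left side. Hence
$$
\Gamma\ge\frac{c}{\ell^3}\,\min\Big\{\delta^{1-\theta}a^{\theta/2},\ \sqrt\delta\,p^{\theta-1/2}a^{-1/4}\Big\}.
$$
For the first claim take $\delta=1$ and $a=\lceil q^{(4\theta-2)/(2\theta+1)}\rceil$. The second claim is trivial if $q\delta<1$. Otherwise take $a=\lceil(q\delta)^{2/3}\rceil$.
\end{proof}

As $p\to\infty$, call a sequence of relaxations \emph{small} if its size is $\exp(p^{o(1)})$. This includes all polynomial and quasipolynomial sizes. Theorems \ref{thm:upper} and \ref{thm:lower} together give the following characterization.

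\begin{corollary}
Fix $N\ge3$.
\begin{enumerate}
\item[(a)] The penalty $R_\theta$ has small relaxations with $\gap_1=p^{o(1)}$ if and only if $\theta\le1/2$.
\item[(b)] For $\delta=\delta(p)$, the average rank $R_1$ has small relaxations with $\gap_\delta=p^{o(1)}$ if and only if $\delta\le p^{-1+o(1)}$.
\end{enumerate}
Whenever such relaxations exist, the modewise relaxation is one of them. Its gap is bounded by a constant in case (a), and also in case (b) when $\delta=O(1/p)$.
\end{corollary}

\section{Conclusion}
\label{sec:conc}

We determined the order of the gap between the regularizer of \cite{RPP} and the convex envelope of the average rank, at every distance from the sphere. We also located two thresholds beyond which no small semidefinite relaxation is tight, and showed that relaxing each mode separately reaches both. In terms of the radius $\alpha$ in \cite{RPP}, that regularizer is within a constant of the envelope at every tensor whose norm lies within a relative distance $O(1/p)$ below $\alpha$.

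Three questions remain. The first is the best exponent on the whole ball: the choice $a\approx p^{2/3}$ gives $1/3$, and we have not constructed a relaxation which attains it. The second is the dependence of the constants on the order $N$. The third is the effect of the thresholds on estimation error, which our comparison of penalties does not address.

\section*{Appendix}
\appendix

\section{Approximation by Squares of Low Degree}
\label{app:sq}

We prove Lemma \ref{lem:sq} by applying a two point inequality to one coordinate at a time, as is done for matrix hypercontractivity in \cite{BRW}.

\begin{lemma}
\label{lem:two}
Let $1<r<2$ and $0<\rho^2\le(r-1)/20000$. Let $X_t=X_0+tH$ be symmetric matrices with $X_1,X_{-1}\succeq0$. There is a matrix $Y\succeq0$ of twice their order such that
$$
\begin{pmatrix}I&\pm I/5\end{pmatrix}Y\begin{pmatrix}I\\ \pm I/5\end{pmatrix}=X_{\pm\rho},\qquad\quad\Tr Y^r\le\tfrac12\big(\Tr X_1^r+\Tr X_{-1}^r\big).
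$$
\end{lemma}
\begin{proof}
Restricting to the range of $X_0$, we may assume $X_0\succ0$. Note that $(1-|t|)X_0\preceq X_t\preceq(1+|t|)X_0$ for $|t|\le1$. Put
$$
D_\pm=\tfrac12\big(X_\rho^{1/2}\pm X_{-\rho}^{1/2}\big),\qquad Y=\begin{pmatrix}D_+\\5D_-\end{pmatrix}\begin{pmatrix}D_+&5D_-\end{pmatrix}.
$$
The stated identity holds because $D_+\pm D_-=X_{\pm\rho}^{1/2}$. Since $D_+^2+D_-^2=X_0$, the nonzero eigenvalues of $Y$ are those of $X_0+24D_-^2\preceq25X_0$. The function $X\mapsto\Tr X^r$ is convex and $X\mapsto X^{r-1}$ is operator monotone, so
\begin{equation}
\Tr Y^r-\Tr X_0^r\le24r\Tr\big((X_0+24D_-^2)^{r-1}D_-^2\big)\le1200\,\big\|X_0^{(r-1)/2}D_-\big\|_2^2 .
\label{eq:Y}
\end{equation}
Let $\varphi(t)=\Tr X_t^r$ and $\Delta=\frac12(\varphi(1)+\varphi(-1))-\varphi(0)$. We must bound the right side of \eqref{eq:Y} by $\Delta$.

For $|t|<1$, in an eigenbasis of $X_t$ with eigenvalues $\lambda_i$,
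$$
\varphi''(t)=r\sum_{i,j}H_{ij}^2\,\frac{\lambda_i^{r-1}-\lambda_j^{r-1}}{\lambda_i-\lambda_j}
=c_r\int_0^\infty v^{r-1}\Tr\big[\big((X_t+vI)^{-1}H\big)^2\big]\,dv ,
$$
where $c_r>0$ and the quotient is read as a derivative when $\lambda_i=\lambda_j$. As a function of $X_t$, this expression is homogeneous of degree $r-2$ and nonincreasing in the semidefinite order. If $|t|\le1/2$ and $|u|<1$, then $X_u\preceq4X_t$, and so $\varphi''(u)\ge\varphi''(t)/4$. Using also the concavity of $\lambda\mapsto\lambda^{r-1}$, we obtain for $|t|\le1/2$
$$
\Delta=\frac12\int_{-1}^1(1-|u|)\varphi''(u)\,du\ge\frac{\varphi''(t)}8\ge\frac{r-1}8\sum_{i,j}H_{ij}^2\max\{\lambda_i,\lambda_j\}^{r-2}.
$$
In the same basis, the derivative $J_t$ of $X_t^{1/2}$ has entries $H_{ij}/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$. Since $X_0^{r-1}\preceq2X_t^{r-1}$,
$$
\big\|X_0^{(r-1)/2}J_t\big\|_2^2\le2\sum_{i,j}\frac{\lambda_i^{r-1}H_{ij}^2}{(\sqrt{\lambda_i}+\sqrt{\lambda_j})^2}\le\frac{16\Delta}{r-1}.
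$$
Finally $D_-=\frac12\int_{-\rho}^\rho J_t\,dt$. The right side of \eqref{eq:Y} is therefore at most $19200\rho^2\Delta/(r-1)\le\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sq}]
Take $r=1+1/\log M$, and let $U^{(j)}$ apply the noise operator to the first $j$ coordinates. For $j=0,\dots,M$ we construct a positive semidefinite matrix $Y_j(g_{j+1},\dots,g_M)$, with $s\times s$ blocks indexed by pairs of subsets of $\{1,\dots,j\}$, such that
$$
U^{(j)}A(g)=\sum_{S,S'}5^{-|S|-|S'|}g^Sg^{S'}\,(Y_j)_{S,S'},\qquad\quad\E\Tr Y_j^r\le T^r .
$$
Start from $Y_0=A$. Given $Y_j$, fix $g_{j+2},\dots,g_M$ and apply Lemma \ref{lem:two} to the two values of $Y_j$ at $g_{j+1}=\pm1$. The resulting matrix is $Y_{j+1}$, and both properties are preserved.

The last matrix $Y_M$ is constant. Write $Y_M=ZZ^\top$, with row blocks $Z_S$, and put $F(g)=\sum_S5^{-|S|}g^SZ_S$. Then $U_\rho A=FF^\top$. The blocks with $|S|=k$ occupy at most $sM^k$ rows, so H\"older's inequality for the trace gives
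$$
\sum_{|S|=k}\|\widehat F_S\|_2^2\le25^{-k}(sM^k)^{1-1/r}\,T\le sT\,(e/25)^k\le sT\,9^{-k}.
$$
Let $F_L$ be the part of $F$ of degree at most $L$, and set $P=F_LF_L^\top$. Bonami's inequality \cite{OD} states that $\|f\|_{L_4}^2\le\sum_S3^{|S|}\widehat f_S^{\,2}$ for scalar $f$. Summing over entries and using the triangle inequality in $L_2$ extends it to matrices. Hence $\|F\|_{L_4}^2$ and $\|F_L\|_{L_4}^2$ are at most $\frac32sT$, and $\|F-F_L\|_{L_4}^2\le\frac12sT\,3^{-L}$. We conclude that
$$
\|U_\rho A-P\|_{L_2}\le\big(\|F\|_{L_4}+\|F_L\|_{L_4}\big)\|F-F_L\|_{L_4}\le2sT\,3^{-L/2}.
$$
\end{proof}

\end{document}
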